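# A Doubly Exponential Lower Bound for Off-Policy Evaluation with Multi-Step Futures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in tabular POMDPs whose behavior policy acts on the latent state. Nair and Jiang [2021] identify policy values from full-rank matrices of multi-step histories and futures, provided that the reward separates the latent states at every step. We replace that proviso by the weakest possible one: that the value be identified at all. With two latent states, $n$ trajectories still give confidence intervals of length $O(n^{-1/2})$. With three they do not. We construct a POMDP with three states, actions and observations, and horizon $H=2m+1$, in which every parameter is identified and the moment matrices are uniformly well conditioned, yet every valid interval has length $\Omega(n^{-2^{-m}})$. In a variant, intervals remain nearly vacuous until $n$ is doubly exponential in $H$. Lastly, we show that length $n^{-2^{-O(H)}}$ is attainable for every identified value, so the worst-case sample complexity is $\epsilon^{-2^{\Theta(H)}}$.

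## 1 Introduction

OPE asks for the value of an *evaluation policy*, given trajectories logged under a *behavior policy*. The problem is hardest when the logged decisions used information that was never recorded, as when a clinician reacts to signs that do not reach the patient's chart. Tennenholtz et al. [2020] model this by a Partially Observable Markov Decision Process (POMDP) in which the behavior policy sees the latent state. They recover the value when single observations are full-rank proxies of that state.

Nair and Jiang [2021] weaken this requirement by lengthening the proxies. Longer histories cost nothing. Longer futures are affected by the current action, and their result for futures needs an extra assumption: at every step, the reward distribution must separate all latent states. This excludes tasks with sparse or delayed rewards.

One might hope that the extra assumption is an artifact of their eigendecomposition, and that a better method would estimate the value efficiently whenever the rank condition holds and the data determine the value. We show how far that hope can be realized:

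- With two latent states it is correct, in the sense that identification alone gives the rate $n^{-1/2}$ (Theorem 2).
- With three latent states it fails. For an explicit, fully identified POMDP, no valid confidence interval shrinks faster than $n^{-2^{-(H-1)/2}}$ (Theorem 3). For a related one, even length $0.99H$ takes $2^{2^{\Omega(H)}}$ trajectories (Theorem 4).
- Nothing worse can happen. For state, action, observation and reward spaces of fixed size, every identified value admits the rate $n^{-2^{-O(H)}}$ (Theorem 5).

The usual sources of hardness are absent from our examples. Every action has probability at least $1/5$ in every state, the state is uniform at every step, and short histories and futures are well-conditioned proxies. The difficulty is that information about the latent state is handed from step to step, and every two steps replace its error by the square root of that error.

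## 2 Related Work

**OPE in confounded POMDPs.** The closest work is Nair and Jiang [2021], reviewed in Section 3.1. Shi et al. [2022], Bennett and Kallus [2024] and Kuang et al. [2025] obtain root-$n$ guarantees under bridge-function or rank conditions in the style of Miao et al. [2018]. Guo et al. [2025] compare such conditions with the eigendecomposition approach of Kuroki and Pearl [2014]. These works give sufficient conditions for identification. We study the rates that identification itself guarantees.

**Lower bounds for OPE in POMDPs.** Without confounding, informative histories and futures give polynomial sample complexity under a memoryless behavior policy [Zhang and Jiang, 2025]. For history-dependent behavior policies, Jajoo [2026] and Luo et al. [2026] prove lower bounds exponential in $H$. Nothing larger is possible there, since importance sampling needs only $2^{O(H)}\epsilon^{-2}$ trajectories. Hu and Wager [2023] find rates slower than $n^{-1/2}$ for long-run values, governed by overlap and mixing. We know of no earlier bound for tabular POMDPs that is doubly exponential in the horizon.

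**Uniqueness of latent variable models.** Describing equivalent latent models by nested cones is classical [Heller, 1965; Vavasis, 2009]. Krone and Kubjas [2021] distinguish uniqueness of a nonnegative factorization from first-order rigidity. For a single positive matrix of rank three, the former implies the latter [Mond et al., 2003]. Our construction separates them with three states by using the dynamics, and then compounds the gap over time. Repeated squaring is the standard source of poor error bounds for polynomial systems [Kollár, 1999; Sturm, 2000]. Our contribution is to realize it inside a POMDP of fixed size.

## 3 Preliminaries

**POMDPs.** Fix finite spaces $\mathcal U,\mathcal Z,\mathcal A,\mathcal R$ of states, observations, actions and rewards, and let $d=|\mathcal U|$. Steps are $t=0,\dots,H$. At step $t$ we draw $z_t\sim O_t(\cdot|u_t)$. After the action $a_t$, we independently draw $r_t\sim R_t(\cdot|u_t,a_t)$ and $u_{t+1}\sim T_t(\cdot|u_t,a_t)$. An initial observation $z_{-1}$ is independent of everything else given $u_0$.

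**Policies.** The behavior policy draws $a_t\sim\pi_b^{(t)}(\cdot|u_t)$ and induces the measure $P^b$. The known evaluation policy $\pi_e$ acts on the history $h_t=(z_0,a_0,\dots,a_{t-1},z_t)$. A *model* $M$ consists of the law of $(z_{-1},u_0)$, the kernels $O_t,R_t,T_t$, and $\pi_b$. The spaces are known and the model is not. We write $v(M)=\mathbb E_{\pi_e}\sum_t r_t$. With $\xi_t=(z_t,a_t,r_t)$, we write $P_M$ for the behavior law of $(z_{-1},\xi_0,\dots,\xi_H)$.

Capital letters inside a probability indicate a matrix, with the first variable indexing rows. We use
$$W_{t,a}=P^b(U_{t+1},a_t=a\mid U_t),\qquad \overline W_t=\sum_a W_{t,a}.$$
The column sums of $W_{t,a}$ are $\pi_b^{(t)}(a|\cdot)$, and its normalized columns are $T_t(\cdot|u,a)$. The matrix $\Phi_t$ is the joint law of $u_t$ (rows) and $(z_{-1},\xi_0,\dots,\xi_{t-1})$. The matrix $\Psi_t$ is the conditional law of $(\xi_t,\dots,\xi_H)$ given $u_t$ (columns).

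**Problem.** We observe $n$ independent draws from $P_M$. An interval computed from them is *valid* if it contains $v(M)$ with probability at least $0.95$ under every model. We ask how short a valid interval can be at a given model. Following the modulus-of-continuity method [Donoho and Liu, 1991; Low, 1997], let
$$\omega_M(\delta)=\sup\{|v(M')-v(M)|:\ \|P_{M'}-P_M\|_2\le\delta\}.$$
The value is *identified* at $M$ if $\omega_M(0)=0$. No valid interval can shrink to a point without this.

Our upper bounds all use one procedure. Let $\hat P$ be the empirical law, and let $\hat I$ be the convex hull of $\{v(M'):\|P_{M'}-\hat P\|_2^2\le 20/n\}$. Since $\mathbb E\|\hat P-P_M\|_2^2\le1/n$, Markov's inequality shows that $\hat I$ is valid and that, with probability at least $0.95$,
$$\operatorname{length}(\hat I)\le 2\,\omega_M(9/\sqrt n).\tag{1}$$

### 3.1 Multi-Step Futures

Let $\mathcal F_t$ be the set of futures $(z_t,z_{t+1},a_{t+1},\dots,z_H,a_H)$. Let $\mathcal H_{t-1}$ be the set of histories $h_{t-1}$, where $h_{-1}=z_{-1}$. The following are Assumptions 4 and 5 of Nair and Jiang [2021], the first written with joint probabilities.

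**Assumption 1.** The moment matrix $P^b(\mathcal F_t,a_t=a,\mathcal H_{t-1})$ has rank $d$ for all $t\le H$ and all $a$.

**Assumption 2.** For all $t$ and $a$, there is a reward $r$ such that the numbers $R_t(r|u,a)$, $u\in\mathcal U$, are distinct.

**Theorem 1** (Nair and Jiang, Theorem 4). *Under Assumptions 1 and 2, the value is identified.*

They state this for kernels that do not depend on $t$. In that case, however, Assumption 1 at $t=H$ forces the emission matrix to have rank $d$, so one-step futures already suffice (their Theorem 3). Multi-step futures add something only when some steps are less informative than others. This is why we let kernels depend on $t$. Theorem 2(a) below confirms Theorem 1 in this setting.

## 4 Relaxing the Reward Assumption

### 4.1 Change of Basis

Fix $M$ satisfying Assumption 1. Let $M'$ be any model for which $\delta=\|P_{M'}-P_M\|_2$ is sufficiently small, possibly zero. Primes mark the quantities of $M'$, and constants in $O(\cdot)$ may depend on $M$. As usual in spectral learning [Hsu et al., 2012], the two models nearly differ by a change of basis.

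**Lemma 1.** *There is $c>0$, depending only on $M$, such that all behavior action probabilities of $M'$ are at least $c$. There are $d\times d$ matrices $S_t$ with unit column sums and $\|S_t\|,\|S_t^{-1}\|=O(1)$ such that*
$$\Psi_t'=\Psi_tS_t+O(\delta),\qquad \Phi_t'=S_t^{-1}\Phi_t+O(\delta),\qquad W'_{t,a}=S_{t+1}^{-1}W_{t,a}S_t+O(\delta)\quad(t<H).$$

Call step $t$ *pinned* if one of the following pairs has $N$ of rank $d$ and $\rho$ with distinct entries, for some $a$, $r$ or $z$:

1. $N=P^b(\mathcal F_t,a_t=a\mid U_t)$ and $\rho=R_t(r|\cdot,a)$;
2. $N=\Psi_{t+1}\overline W_t$ and $\rho=O_t(z|\cdot)$, where $t<H$;
3. $N=O_t$ and $\rho=\pi_b^{(t)}(a|\cdot)$.

The next lemma is a stable form of the argument of Kuroki and Pearl [2014].

**Lemma 2.** *At a pinned step, $S_t$ is within $O(\delta)$ of a permutation matrix.*

### 4.2 Two Latent States

Assumption 2 pins every step. At an unpinned step, the basis may be restricted only by the requirement that probabilities be nonnegative. With two states this causes no loss of rate.

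**Theorem 2.** *Let $M$ satisfy Assumption 1. Suppose that either (a) Assumption 2 holds, or (b) $d=2$ and the value is identified. Then $\omega_M(\delta)=O(\delta)$, so $\hat I$ has length $O(n^{-1/2})$ with probability at least $0.95$.*

For $d=2$, a basis is an interval on the line of beliefs, and nonnegativity says that each belief update maps one interval into the next. An $O(\delta)$ violation of these inclusions can be repaired by one forward and one backward pass (see Appendix A).

## 5 Three Latent States

### 5.1 Construction

Let $\mathcal U=\mathcal Z=\mathcal A=\{1,2,3\}$ and $\mathcal R=\{0,1\}$, and set
$$X_1=\begin{pmatrix}1&1&0\\1&0&1\\0&1&2\end{pmatrix},\quad X_2=\begin{pmatrix}4&0&0\\1&1&0\\1&1&2\end{pmatrix},\quad X_3=\begin{pmatrix}0&2&2\\1&3&2\\1&1&1\end{pmatrix},$$
$$Y_1=\begin{pmatrix}1&1&1\\0&1&1\\1&0&1\end{pmatrix},\quad Y_2=\begin{pmatrix}3&0&0\\1&1&3\\1&1&0\end{pmatrix},\quad Y_3=\begin{pmatrix}0&3&0\\1&1&0\\1&1&3\end{pmatrix}.$$
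Both $\sum_aX_a/10$ and $\sum_aY_a/9$ are doubly stochastic.

A *block of order $m$* consists of $2m+1$ consecutive steps, numbered $0,\dots,2m$ within the block. It uses $W_{t,a}=X_a/10$ at even steps and $W_{t,a}=Y_a/9$ at odd steps. Its first observation equals the state, and its other observations are uniform noise.

A *chain* is a sequence of blocks, the last of order $0$, with $u_0$ uniform, $z_{-1}=u_0$, and arbitrary rewards. At step $H$ only the action probabilities are used.

**Lemma 3.** *Every chain satisfies Assumption 1 and has $\pi_b\ge1/5$. Each moment matrix has a $3\times3$ marginal, involving only steps $t-2,\dots,t+1$, whose least singular value is at least an absolute positive constant.*

**Lemma 4.** *If $M$ is a chain and $P_{M'}=P_M$, then $M'$ equals $M$ up to relabeling the states at each step. In particular, the value of every policy is identified.*

*Proof sketch.* Nonnegativity leaves two free parameters $x,y$ in the basis at an odd step, and two more, $p,q$, at the next step. These satisfy
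$$0\le p+q\le x+y-\frac{x^2}{1+x}-\frac{y^2}{1+y}.\tag{2}$$
If the preceding basis is correct, then $x+y\le0$, and all four parameters vanish. The full proof is in Appendix B.2. ∎

Inequality (2) also explains the instability. An error of size $\eta$ in the preceding basis allows $x+y$ to be of order $\eta$, and hence allows $x$ and $y$ to be of order $\sqrt\eta$.

To exploit this, define the *block policy*. It plays action $1$ at steps $0,\dots,2m-1$ of a block. At step $2m$ it plays actions $1,2,3$ with probabilities $\frac4{49},\frac{15}{49},\frac{30}{49}$. A block *succeeds* if the state immediately after it is $1$.

**Lemma 5.** *Consider a block of order $m\ge1$ with zero rewards, and let $\theta\in(0,1]$. Its matrices $W_{t,a}$ can be deformed so that the following hold for each first state $u$.*

*(a) Under the behavior policy, the joint law of the block's observables and the next state changes by at most $\theta^{2^m}/5$ in total variation. It does not change if $u\ne1$.*

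*(b) The block policy succeeds with probability $12/49$ before the deformation, and with probability less than $12/49-\theta/270$ after it.*

### 5.2 Lower Bounds

Let $M^\star$ be the chain made of a block of order $m\ge1$ and a block of order $0$, so that $H=2m+1$. Its only nonzero reward is $r_H=\mathbf 1\{u_H=1\}$. Let $\pi_e$ be the block policy, followed by any last action.

**Theorem 3.** *The model $M^\star$ satisfies Assumption 1 and is identified up to relabeling. For every $n\ge1$, every valid interval has length greater than*
$$\frac{1}{270}\,n^{-2^{-m}}$$
*with probability at least $4/5$ under $M^\star$.*

The model is fixed as $n$ grows, and the evaluation policy is open-loop. At $H=21$, for example, an interval of length $1/540$ requires more than $2^{1024}$ trajectories.

**Remark 1** (Weaker validity). Theorem 3 still holds if coverage is required only at models satisfying both Assumptions 1 and 2 (Appendix B.4). So any interval that is valid wherever Theorem 1 applies obeys the bound.

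The constant $1/270$ is not a limitation, since a history-dependent policy can amplify the gap to almost the whole range of values.

**Theorem 4.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds for all large $H$. There are a chain of horizon $H$ and a policy $\pi_e$ for which, whenever $n\le2^{2^{c_\gamma H}}$, every valid interval has length at least $(1-\gamma)H$ with probability at least $4/5$.*

Both theorems are proved in Appendix B.

## 6 A Matching Upper Bound

**Theorem 5.** *Let $\kappa=4d^2+d|\mathcal Z|+d|\mathcal A|(1+|\mathcal R|+d)$ and $L=100^{\kappa(H+2)}$. If the value is identified at $M$, then $\omega_M(\delta)=O(\delta^{2/L})$. Hence $\hat I$ has length $O(n^{-1/L})$ with probability at least $0.95$.*

No rank condition is needed. The proof (Appendix C) expresses $\|P_{M'}-P_M\|_2^2$ through equations of bounded degree in $O(H)$ variables and applies an effective Łojasiewicz inequality.

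Theorems 3 and 5 together settle the three-state case up to the constant in the upper exponent. Over models that satisfy Assumption 1 and have an identified value, the worst-case number of trajectories needed for an interval of length $\epsilon\to0$ is $\epsilon^{-2^{\Theta(H)}}$.

## 7 Conclusion and Future Work

The reward assumption that accompanies multi-step futures can be replaced by bare identification when there are two latent states. With three states, the same replacement raises the sample complexity from $\epsilon^{-2}$ to $\epsilon^{-2^{\Theta(H)}}$. Any extension of Theorem 1 that aims at usable rates must therefore exclude some fully identified, well-conditioned models.

Our examples are non-generic, as they must be, and they use forbidden transitions. We do not know the worst rate when all transitions are possible, or the exact constant in $2^{\Theta(H)}$. Our upper bounds have model-dependent constants, and we make no claim that $\hat I$ can be computed efficiently.

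## A Root-$n$ Rates

For $\xi=(z,a,r)$, let $B_t(\xi)=W_{t,a}\operatorname{diag}\big(O_t(z|\cdot)R_t(r|\cdot,a)\big)$, with the convention $W_{H,a}=\operatorname{diag}(\pi_b^{(H)}(a|\cdot))$. Then
$$P_M(z_{-1},\xi_0,\dots,\xi_H)=\mathbf 1^\top B_H(\xi_H)\cdots B_0(\xi_0)\,\Phi_0e_{z_{-1}}.\tag{3}$$

We use two elementary facts. First, all parameters of a model are obtained from $\Phi_0$, the $W_{t,a}$ and the $\Psi_t$ by summing entries and dividing by action probabilities. Second, $v$ is a polynomial in the parameters, hence Lipschitz on the compact set of models.

### A.1 Proof of Lemma 1

In every model the moment matrix factors as
$$P^b(\mathcal F_t\mid a,U_t)\,\operatorname{diag}(\pi_b^{(t)}(a|\cdot))\,P^b(U_t,\mathcal H_{t-1}).$$
In $M$ each factor has rank $d$, and therefore so do $\Psi_t$ and $\Phi_t$.

The moment matrix and $\Psi_t\Phi_t$ are linear functions of $P_M$. Their $d$-th singular values thus remain bounded below in $M'$ when $\delta$ is small. All factors have entries in $[0,1]$, so the $d$-th singular values of the factors are bounded below as well. This gives the constant $c$, and shows that $\Phi_t'$ has a bounded right inverse $\Phi_t'^{+}$.

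Multiplying $\Psi_t'\Phi_t'=\Psi_t\Phi_t+O(\delta)$ by $\Phi_t'^+$ gives $\Psi_t'=\Psi_tS_t+O(\delta)$ with $S_t=\Phi_t\Phi_t'^+$. The column sums of $S_t$ are then $1+O(\delta)$, and we adjust $S_t$ by $O(\delta)$ to make them exactly $1$. The lower bound on the singular values of $\Psi_t'$ bounds $S_t^{-1}$. Substituting back and cancelling $\Psi_t$ gives $S_t\Phi_t'=\Phi_t+O(\delta)$.

Finally, $\Psi_{t+1}W_{t,a}\Phi_t$ is a marginal of $P_M$. Hence
$$\Psi_{t+1}S_{t+1}W'_{t,a}S_t^{-1}\Phi_t=\Psi_{t+1}W_{t,a}\Phi_t+O(\delta).$$
Cancelling the outer factors gives the last identity. ∎

### A.2 Proof of Lemma 2

In each of the three cases, conditional independence shows that $N$ and $N\operatorname{diag}(\rho)$ are obtained by summing rows of $\Psi_t$, in the same way in every model. By Lemma 1,
$$N'=NS_t+O(\delta),\qquad N'\operatorname{diag}(\rho')=N\operatorname{diag}(\rho)S_t+O(\delta).$$
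Since $N$ has rank $d$, we get $(S_t)_{ij}(\rho_j'-\rho_i)=O(\delta)$.

For each $j$, the difference $|\rho_j'-\rho_i|$ is at least half the least gap of $\rho$ for all but at most one $i$. Column $j$ sums to one, so it is within $O(\delta)$ of a standard basis vector. These basis vectors are distinct because $S_t^{-1}$ is bounded. ∎

### A.3 Proof of Theorem 2

As $v$ is bounded, it suffices to consider small $\delta$.

**Part (a).** Every step is pinned. By Lemmas 1 and 2, the parameters of $M'$ are within $O(\delta)$ of those of $M$ after relabeling, and so are the values.

**Part (b).** We construct a model $\tilde M$ with $P_{\tilde M}=P_M$ whose parameters are within $O(\delta)$ of those of $M'$. Identification then gives $v(M)=v(\tilde M)=v(M')+O(\delta)$.

*Unpinned steps.* The matrix $\overline W_t$ is invertible for $t<H$, because $P^b(U_{t+1},\mathcal H_t)=\overline W_tP^b(U_t,\mathcal H_t)$ has rank $2$. The matrix $O_H$ has rank $2$ by Assumption 1. Moreover, a nonconstant vector of length two has distinct entries. So at an unpinned step, $R_t$ does not depend on the state. Neither does $O_t$ if $t<H$, nor $\pi_b^{(H)}$ if $t=H$.

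*Intervals.* Put $b(\alpha)=(1-\alpha,\alpha)^\top$. Relabel the states of $M'$ so that $S_t=[\,b(\alpha_t)\ \ b(\beta_t)\,]$ with $\alpha_t<\beta_t$, and let $I_t=[\alpha_t,\beta_t]$. The length of $I_t$ is $\det S_t$, which is bounded below. At pinned steps, the endpoints of $I_t$ are within $O(\delta)$ of $0$ and $1$.

For $t<H$, define the interval
$$D_t=\{\alpha:\ \mathbf 1^\top W_{t,a}b(\alpha)\ge c/2\ \text{ for all }a\}.$$
By Lemma 1, applied to $M$ itself and to $M'$, it contains $[0,1]$ and a neighborhood of $I_t$ of fixed radius. On $D_t$, define $\phi_{t,a}$ by $W_{t,a}b(\alpha)\propto b(\phi_{t,a}(\alpha))$. This is a ratio of affine functions with denominator at least $c/2$, so it is monotone and Lipschitz. It maps $[0,1]$ into $[0,1]$. Let $E\subset[0,1]$ be the finite set of $\alpha$ for which $b(\alpha)$ is a posterior of $u_0$ given $z_{-1}$.

Call nondegenerate compact intervals $J_0,\dots,J_H$ *admissible* if:

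1. $E\subset J_0$;
2. $J_t\subset D_t$ and $\phi_{t,a}(J_t)\subset J_{t+1}$ for all $t<H$ and all $a$;
3. $O_Hb(\alpha)\ge0$ on $J_H$;
4. $J_t=[0,1]$ at pinned steps.

Given admissible intervals, form $\tilde S_t$ from the endpoints of $J_t$, and set
$$\tilde\Phi_0=\tilde S_0^{-1}\Phi_0,\qquad \tilde W_{t,a}=\tilde S_{t+1}^{-1}W_{t,a}\tilde S_t\quad(t<H),\qquad \tilde O_t=O_t\tilde S_t.$$
Keep $R_t$ and $\pi_b^{(H)}$ unchanged. Conditions 1–3 make these matrices nonnegative, and unit column sums preserve their normalization. So they define a model $\tilde M$.

For $t<H$, either $\tilde S_t$ is the identity or the diagonal factor in $B_t(\xi)$ is scalar. In both cases $\tilde B_t(\xi)=\tilde S_{t+1}^{-1}B_t(\xi)\tilde S_t$. At $t=H$, either $\tilde S_H$ is the identity or $\mathbf 1^\top B_H(\xi)$ is a multiple of a row of $O_H$. In both cases $\mathbf 1^\top\tilde B_H(\xi)=\mathbf 1^\top B_H(\xi)\tilde S_H$. Thus (3) telescopes, giving $P_{\tilde M}=P_M$ and $\tilde\Psi_t=\Psi_t\tilde S_t$.

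By Lemma 1, it now suffices to find admissible $J_t$ whose endpoints are within $O(\delta)$ of those of $I_t$.

*Repair.* The matrices $\Phi_0'$, $W'_{t,a}$ and $O_H'$ are nonnegative. By Lemma 1, it follows that $E$ lies within $O(\delta)$ of $I_0$, that $\phi_{t,a}(I_t)$ lies within $O(\delta)$ of $I_{t+1}$, and that $O_Hb(\alpha)\ge-O(\delta)$ on $I_H$.

At pinned steps set $I_t^+=Q_t=[0,1]$. At the other steps define them as follows.

Going forward, let $I_t^+$ be the convex hull of $I_t$ together with $E$ (if $t=0$) or $\bigcup_a\phi_{t-1,a}(I_{t-1}^+)$ (if $t>0$). By induction and the Lipschitz property, its endpoints are within $O(\delta)$ of those of $I_t$. In particular, $I_t^+\subset D_t$ for $t<H$.

Going backward, let
$$Q_H=\{\alpha:O_Hb(\alpha)\ge0\},\qquad Q_t=\{\alpha\in D_t:\ \phi_{t,a}(\alpha)\in Q_{t+1}\text{ for all }a\}.$$
After clearing denominators, $Q_t$ is defined by finitely many affine inequalities that depend only on $M$, and it contains $[0,1]$. By backward induction, points of $I_t$ violate these inequalities by at most $O(\delta)$. On a line, this means that they lie within $O(\delta)$ of $Q_t$.

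Set $J_t=I_t^+\cap Q_t$. Since the length of $I_t$ is bounded below, $J_t$ is nondegenerate and has endpoints within $O(\delta)$ of those of $I_t$. Conditions 1, 3 and 4 are immediate.

For condition 2, the set $\phi_{t,a}(J_t)$ lies in $Q_{t+1}$. This holds by definition if $t$ is unpinned, and because $[0,1]\subset Q_{t+1}$ if $t$ is pinned. The set also lies in $I_{t+1}^+$. This holds by definition if $t+1$ is unpinned, and because $I_{t+1}^+=Q_{t+1}$ otherwise.

The bound on the length of $\hat I$ follows from (1). ∎

## B The Lower Bound

### B.1 Proof of Lemma 3

The six matrices have the following data.

| | $X_1$ | $X_2$ | $X_3$ | $Y_1$ | $Y_2$ | $Y_3$ |
|---|---|---|---|---|---|---|
| determinant | $-3$ | $8$ | $-2$ | $1$ | $-9$ | $-9$ |
| column sums | $(2,2,3)$ | $(6,2,2)$ | $(2,6,5)$ | $(2,2,3)$ | $(5,2,3)$ | $(2,5,3)$ |
| row sums | $(2,2,3)$ | $(4,2,4)$ | $(4,6,3)$ | $(3,2,2)$ | $(3,5,2)$ | $(3,2,5)$ |

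The column sums give $\pi_b\ge1/5$. The three column-sum vectors have determinant $40$ for $X$ and $27$ for $Y$. The three row-sum vectors have determinant $20$ for $X$ and $27$ for $Y$. Also $\det\sum_aX_a=30$ and $\det\sum_aY_a=27$. Each $u_t$ is uniform, since each $\overline W_t$ is doubly stochastic.

From the future, keep $a_{t+1}$ if $t<H$ and $z_H$ if $t=H$. In the first case, its law given $(u_t,a_t=a)$ is the normalized matrix of column-sum vectors times the transition matrix of $a$. In the second case it is the identity.

From the history, keep $z_{t-1}$ if $t\le1$ and $a_{t-2}$ if $t\ge2$. Its joint law with $u_t$ is one third of the identity for $t=0$, and $\frac13\overline W_0$ for $t=1$. For $t\geq 2$ it is $\frac13\overline W_{t-1}[\,W_{t-2,a}\mathbf 1\,]_{a}$.

All these matrices are invertible, so the resulting $3\times3$ marginal of the moment matrix is invertible. It belongs to a finite list that does not depend on the chain. ∎

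### B.2 Proof of Lemma 4

Apply Lemma 1 with $\delta=0$. The first step of each block is pinned, because $O_t$ is the identity and $\pi_b^{(t)}(3|\cdot)=(2,6,5)/10$. So $S_t$ is a permutation matrix there.

Fix a block of order $m\ge1$ and number its steps from $0$. Let $K_t$ be the cone generated by the three linearly independent columns of $S_t$. Then $K_0=K_{2m+1}=\mathbb R_+^3$. Nonnegativity of $W'_{t,a}=S_{t+1}^{-1}W_{t,a}S_t$ says that
$$X_aK_t\subset K_{t+1}\quad(t\text{ even}),\qquad Y_aK_t\subset K_{t+1}\quad(t\text{ odd}).$$

*Vectors inside the cones.* We have $X_2e_3=2e_3$, $X_1e_2=(1,0,1)$, $X_1e_3=(0,1,2)$, $Y_2e_3=3e_2$ and $Y_3e_3=3e_3$. By forward induction,
$$e_2,\ e_3\in K_t\quad(t\text{ even}),\qquad e_3,\ (1,0,1),\ (0,1,2)\in K_t\quad(t\text{ odd}).$$

*Inequalities on the cones.* Use the first rows of $X_2,X_3,Y_2,Y_3$ and the first two rows of $X_1$. By backward induction, every $w\in K_t$ satisfies
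$$w_1,\ \ w_1+w_2,\ \ w_1+w_3,\ \ w_2+w_3\ \ge0\quad(t\text{ even}),\qquad w_1,\ w_2\ge0\quad(t\text{ odd}).$$

*Shape at even steps.* Since $w_1\ge0$ on $K_t$, the vectors $e_2$ and $e_3$ are nonnegative combinations of generators with $w_1=0$. Such generators have $w_2,w_3\ge0$. Hence $e_2$ and $e_3$ are themselves generators, up to scale. By independence, the third generator is a positive multiple of some $(1,p,q)$. Thus
$$K_t=\{w:\ w_1\ge0,\ w_2\ge pw_1,\ w_3\ge qw_1\},\qquad p+q\ge0.\tag{4}$$

*Shape at odd steps.* Since $w_1,w_2\ge0$ on $K_t$, the vector $e_3$ is a generator, up to scale. The vector $(1,0,1)$ is a combination of generators with $w_2=0$, so some generator is a positive multiple of $(1,0,x)$. Likewise $(0,1,2)$ yields a generator $(0,1,y)$. Thus
$$K_t=\{w:\ w_1,w_2\ge0,\ w_3\ge xw_1+yw_2\}.\tag{5}$$

*Induction.* Suppose $K_t=\mathbb R^3_+$ for an even $t\le2m-2$. Let $(x,y)$ describe $K_{t+1}$ and let $(p,q)$ describe $K_{t+2}$. Since $X_1e_1=(1,1,0)\in K_{t+1}$, we have $x+y\le0$.

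The matrix $Y_1$ maps $(1,0,x)$ to $(1+x,\,x,\,1+x)$ and $(0,1,y)$ to $(1+y,\,1+y,\,y)$. Both images lie in $K_{t+2}$. By (4), we have $1+x\ge0$, $1+y\ge0$, $x\ge p(1+x)$ and $y\ge q(1+y)$. The last two inequalities exclude $x=-1$ and $y=-1$. Therefore
$$p\le\frac{x}{1+x}=x-\frac{x^2}{1+x},\qquad q\le\frac y{1+y}=y-\frac{y^2}{1+y}.$$

Adding these gives (2), which together with $x+y\le0$ forces $x=y=0$. Then $p,q\le0\le p+q$, so $p=q=0$. Hence $K_{t+1}=K_{t+2}=\mathbb R_+^3$.

So every $K_t$ is the orthant. As $S_t$ has unit column sums, it is a permutation matrix, and Lemma 1 gives the claim. ∎

### B.3 Proof of Lemma 5

For $0\le i\le m$, let $\varepsilon_i=\theta^{2^{m-i}}/5$. Then $\varepsilon_i\le1/5$ and $\varepsilon_{i-1}=5\varepsilon_i^2$. Let $S_{2m+1}$ be the identity, and define
$$S_{2i}=\begin{pmatrix}1&0&0\\-\varepsilon_i&1&0\\ \varepsilon_i&0&1\end{pmatrix}\ \ (0\le i\le m),\qquad S_{2i-1}=\begin{pmatrix}1+\varepsilon_i&0&0\\0&1-\varepsilon_i&0\\-\varepsilon_i&\varepsilon_i&1\end{pmatrix}\ \ (1\le i\le m).$$
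The deformed block uses $W^\theta_{t,a}=S_{t+1}^{-1}W_{t,a}S_t$, with emissions and rewards unchanged.

Each $S_t$ has unit column sums, so $\sum_aW^\theta_{t,a}$ does too. To see that $W^\theta_{t,a}\ge0$, we check that the columns of $W_{t,a}S_t$ lie in the cone $K_{t+1}$ generated by $S_{t+1}$.

*Odd steps.* Let $t=2i-1$ and $\varepsilon=\varepsilon_i$. The cone $K_{2i}$ is (4) with $(p,q)=(-\varepsilon,\varepsilon)$. The products $Y_aS_t$ for $a=1,2,3$ are
$$\begin{pmatrix}1&1&1\\-\varepsilon&1&1\\1&\varepsilon&1\end{pmatrix},\quad\begin{pmatrix}3+3\varepsilon&0&0\\1-2\varepsilon&1+2\varepsilon&3\\1+\varepsilon&1-\varepsilon&0\end{pmatrix},\quad\begin{pmatrix}0&3-3\varepsilon&0\\1+\varepsilon&1-\varepsilon&0\\1-2\varepsilon&1+2\varepsilon&3\end{pmatrix}.\tag{6}$$
The first two columns of the first matrix satisfy (4) directly. The other seven columns are nonnegative and have $w_3\ge w_1/3\ge\varepsilon w_1$.

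*Even steps.* Let $t=2i$ and $\eta=\varepsilon_i$. The products $X_aS_t$ are
$$\begin{pmatrix}1-\eta&1&0\\1+\eta&0&1\\ \eta&1&2\end{pmatrix},\quad\begin{pmatrix}4&0&0\\1-\eta&1&0\\1+\eta&1&2\end{pmatrix},\quad\begin{pmatrix}0&2&2\\1-\eta&3&2\\1&1&1\end{pmatrix}.\tag{7}$$
They are nonnegative, which settles the case $i=m$.

For $i<m$, put $\varepsilon=\varepsilon_{i+1}$. By (5), it remains to check that each column satisfies
$$w_3\ge\frac{\varepsilon w_2}{1-\varepsilon}-\frac{\varepsilon w_1}{1+\varepsilon}.$$
Eight of the columns have $w_3\ge w_2/3$, which suffices because $\varepsilon/(1-\varepsilon)\le1/4$. For the column $(1-\eta,1+\eta,\eta)$, the inequality rearranges to
$$\eta\,(1-2\varepsilon-\varepsilon^2)\ge2\varepsilon^2.$$
This holds because $\eta=5\varepsilon^2$ and $1-2\varepsilon-\varepsilon^2\ge14/25$.

So each $W^\theta_{t,a}$ is nonnegative. It is also invertible, so its column sums are positive. These matrices therefore define a behavior policy and transition kernels.

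*Part (a).* Given the first state $u$, the joint law of the actions and the next state is
$$W^\theta_{2m,a_{2m}}\cdots W^\theta_{0,a_0}\,e_u=W_{2m,a_{2m}}\cdots W_{0,a_0}\,S_0e_u.$$
This is the original Markov kernel applied to the signed vector $S_0e_u$ in place of $e_u$. Markov kernels do not increase the $\ell_1$ norm. The total variation is therefore at most $\frac12\|S_0e_u-e_u\|_1=\varepsilon_0\mathbf 1\{u=1\}$. Given $u$, the block's observations and rewards are constants or independent noise, so they add nothing.

*Part (b).* In the original block, the success probabilities given $u_{2m}=1,2,3$ are
$$\tfrac1{49}\left(4\cdot\tfrac12+15\cdot\tfrac46\right),\qquad\tfrac1{49}\left(4\cdot\tfrac12+30\cdot\tfrac26\right),\qquad\tfrac1{49}\cdot30\cdot\tfrac25.$$
All three equal $12/49$.

Let $\varepsilon=\varepsilon_m=\theta/5$. By (7), the deformation changes only one term: for state $1$ and action $1$, the factor $\frac12$ becomes $\frac{1-\varepsilon}{2+\varepsilon}$. So the success probability from state $1$ falls by $\frac{6\varepsilon}{49(2+\varepsilon)}$.

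At step $2m-1$ the policy plays action $1$. The matrix $S_{2m}^{-1}$ preserves first coordinates and column sums. The first matrix in (6) therefore shows that $u_{2m}=1$ with probability at least $1/3$, whatever the preceding state. The overall decrease is at least
$$\frac{2\varepsilon}{49(2+\varepsilon)}=\frac{2\theta}{49(10+\theta)}>\frac\theta{270}.\qquad∎$$

### B.4 Proof of Theorem 3 and Remark 1

The first sentence of the theorem is Lemmas 3 and 4. Let $M_\theta$ be $M^\star$ with its first block deformed. Since $u_0=1$ with probability $1/3$, Lemma 5 gives
$$\operatorname{TV}(P_{M^\star},P_{M_\theta})\le\theta^{2^m}/15,\qquad v(M^\star)-v(M_\theta)>\theta/270.$$

Take $\theta=n^{-2^{-m}}$. The laws of the $n$ trajectories are then within $1/15$ in total variation. Under $M^\star$, a valid interval misses $v(M^\star)$ with probability at most $0.05$, and misses $v(M_\theta)$ with probability at most $0.05+1/15$. So it contains both with probability at least $5/6$.

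For the remark, note that Assumptions 1 and 2 each fail only on a proper algebraic subset of the convex set of models. Models satisfying both are therefore dense. Choose such models near $M^\star$ and $M_\theta$, so close that their values still differ by more than $\theta/270$ and each $n$-sample law moves by at most $0.01$. Under $M^\star$, the interval contains both of their values with probability at least $5/6-0.02>4/5$. ∎

### B.5 Proof of Theorem 4

Let $k=\lceil2\cdot540^2\ln(4/\gamma)\rceil$, and let $m$ be the largest integer with $k(2m+1)\le\gamma H/2$. The chain consists of $k$ blocks of order $m$ with zero rewards, followed by blocks of order $0$ up to step $H$. There are $\ell\ge(1-\gamma/2)H$ of these final steps, and each has reward $\mathbf 1\{a_t=1\}$.

The policy $\pi_e$ follows the block policy in the first $k$ blocks. It observes each success, because the first state of the next block is revealed. It then plays action $1$ at all remaining steps if the fraction of successes is at least $12/49-1/1080$, and action $2$ otherwise.

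The alternative model deforms all $k$ blocks with $\theta=1/2$. By Lemma 5(b), conditionally on the past, each block succeeds with probability $12/49$ in the chain and less than $12/49-1/540$ in the alternative. By the Azuma–Hoeffding inequality, the fraction falls on the wrong side of the threshold with probability at most $\exp(-2k/1080^2)\le\gamma/4$ in either model. The two values therefore differ by at least $(1-\gamma/2)\ell\ge(1-\gamma)H$.

Deforming one block at a time and using Lemma 5(a), the two trajectory laws are within $k\,2^{-2^m}/5$ in total variation. For $n\le2^{2^m}/(3k)$, the $n$-sample laws are within $1/15$, and the argument of Appendix B.4 applies. Since $k$ depends only on $\gamma$ and $m$ grows linearly in $H$, the theorem follows. ∎

## C Proof of Theorem 5

We use the following result of Kurdyka and Spodzieja [2014], quoted as inequality (KS$_2$) in Kurdyka et al. [2014]. If $F:\mathbb R^N\to\mathbb R^{N'}$ is a polynomial map of degree $D$ that has a zero, then there is $C>0$ such that
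$$\|F(x)\|\ge C\left(\frac{\operatorname{dist}(x,F^{-1}(0))}{1+\|x\|^2}\right)^{D(6D-3)^{N-1}}\quad\text{for all }x\in\mathbb R^N.\tag{8}$$

Fix $M$, and write each parameter of a candidate $M'$ as the square of a real variable. The distance between the two laws can be computed by a forward recursion, as for hidden Markov models [Lyngsø et al., 1999].

Let $g_z\in\mathbb R^{2d}$ stack $\Phi_0'e_z$ on $\Phi_0e_z$. Let $A_t(\xi)$ be block diagonal with blocks $B_t'(\xi)$ and $B_t(\xi)$. Define
$$G_0=\sum_zg_zg_z^\top,\qquad G_{t+1}=\sum_\xi A_t(\xi)\,G_t\,A_t(\xi)^\top\quad(0\le t\le H).\tag{9}$$
With $s=(\mathbf 1,-\mathbf 1)$, equation (3) gives $s^\top G_{H+1}s=\|P_{M'}-P_M\|_2^2$.

Now treat the entries of $G_0,\dots,G_{H+1}$ as further variables, so that there are $N\le\kappa(H+2)$ variables in all. Let $F$ list the residuals of the sum-to-one constraints, the residuals of (9), and the number $s^\top G_{H+1}s$. The zeros of $F$ encode exactly the models with law $P_M$.

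Each entry of $B_t'(\xi)$ is a product of at most four parameters, so it has degree at most $8$ in the variables. Hence $F$ has degree at most $17$, and the exponent in (8) is at most $17\cdot99^{N-1}\le L$.

Let $\|P_{M'}-P_M\|_2\le\delta\le1$, and let $x$ encode $M'$ together with its matrices $G_t$. Then $\|F(x)\|\le\delta^2$, and $x$ lies in a bounded set that does not depend on $M'$. By (8), $x$ is within $O(\delta^{2/L})$ of a zero of $F$, which encodes a model $\tilde M$ with $P_{\tilde M}=P_M$.

Identification gives $v(\tilde M)=v(M)$. Since $v$ is Lipschitz, $|v(M')-v(M)|=O(\delta^{2/L})$. The bound on the length of $\hat I$ follows from (1). ∎
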